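# Separation Limits of Multi-time Scale Markov Decision Processes: Existence, Uncomputability and Exact Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical control rests on the expectation that, as time scales separate, a multi-level problem tends to a limit problem that can be solved one level at a time. We examine this expectation for the finite, fully observed $M$ time-scale Markov decision process (MMDP) of Chang, Fard, Marcus and Shayman, with rewards in $[0,1]$ averaged over fast steps. The limit exists for every $M$, with no ergodicity assumption, when the scale factors tend to infinity fastest level first, through multiples of a fixed integer. Each level is removed by an optimal stopping formula. However, for multichain models with rational data and $M\ge3$, no algorithm approximates the limiting average reward within any constant less than $1/2$. Every left-computably enumerable number in $[0,1]$, including Chaitin's $\Omega$, is the limit for some three time-scale model, however its scale factors grow. For each $M\ge4$, the limit values of rational models are exactly the $\Pi_2$ reals in $[0,1]$, that is, the upper limits of computable sequences. Computability of the limiting average reward for $M=2$ is left open.

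**Keywords:** Markov decision process, multi-time scale, averaging, limit control problem, undecidability

## 1 Introduction

A standard way to simplify a hierarchical control problem is to replace its fast level by long-run behavior, solve the resulting slower problem, and repeat. For singularly perturbed Markov decision processes (MDPs), where slow events occur at random times, this procedure has a well-developed theory. The limit problem is finite and can be solved [4] [8] [15].

Many hierarchies are instead driven by a calendar, with so many shifts in a week and so many weeks in a quarter. Chang, Fard, Marcus and Shayman [6] introduced the MMDP to describe them. An epoch of one level consists of a fixed number of epochs of the next, and this number is called a scale factor. Large scale factors are a main obstacle to solving the model, and the undiscounted approximations in [6] require ergodicity conditions. Jacobson, Shimkin and Shwartz [11] studied a large scale factor in a closely related discounted model with two time scales.

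This leaves a basic question about general hierarchies. Does an MMDP have a limit as its time scales separate, and can that limit be found? We give three answers.

1. *The limit exists.* If the scale factors tend to infinity fastest level first, through multiples of a fixed integer, then the value converges for every finite MMDP.
2. *From three time scales on, it cannot in general be computed.* For multichain models with rational data, it is undecidable whether the optimal average reward is close to 0 for all scale factors or close to 1 for all large scale factors.
3. *Its possible values can be described exactly.* For rational models with four or more time scales, they are the upper limits of computable sequences in $[0,1]$.

The models behind the last two statements have one controller, one reward function and full observation. For fixed scale factors each is solved by a linear program. The difficulty comes entirely from the nested deadlines, which let backward induction carry out a computation at one level and amplify its result at the others.

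Section 2 defines the model and states the results. Section 3 constructs the limit problem, and Section 4 builds models with prescribed limits. Section 5 discusses earlier work, Section 6 gives an example on the order of limits, and Section 7 concludes.

## 2 Multi-time Scale MDP

### 2.1 Model description

The levels are numbered from 1 (slowest) to $M$ (fastest). Each has a finite state space and a finite action space. For $m<M$, an epoch of level $m$ consists of $T_{m+1}$ epochs of level $m+1$. An epoch of level $M$ is called a *step*.

A level chooses an action at the beginning of each of its epochs. At the end of the epoch its state moves, according to a law that depends on the states and actions of that level and the slower ones. As in [6], an *initialization function* may then redraw the states of the faster levels. We take this to be a stochastic kernel depending on the current states and actions. When several epochs end together, the faster ones are processed first.

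Each step earns a reward $R\in[0,1]$ that depends on the current states and actions. The initial state is part of the data, and none of the data depend on the scale factors. The model is *rational* if all probabilities and rewards are rational. We optimize over all history-dependent policies.

Let $J(T_1,\dots,T_M)$ be the optimal expected reward per step over the first $T_1$ epochs of level 1. The optimal average reward is

$$J^*(T_2,\dots,T_M)=\lim_{T_1\to\infty}J(T_1,\dots,T_M).$$

Adding the clocks to the state turns this into the gain of a finite MDP. For a rational model it is therefore a rational number, computable by linear programming [17]. For $0<\gamma<1$, let $V^*_\gamma(T_2,\dots,T_M)$ be the optimal value when the mean reward in epoch $n=0,1,\dots$ of level 1 has weight $(1-\gamma)\gamma^n$.

### 2.2 Limit values

Let $S$ be the set of *configurations*, each listing a state and an action for every level. Put $N=|S|!$. The *separation limit* is

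$$J^\infty=\lim_{T_1\to\infty}\ \lim_{T_2\to\infty}\cdots\lim_{T_M\to\infty}J(T_1,\dots,T_M),\tag{1}$$

where each $T_m$ runs through the multiples of $N$. This restriction removes periodicity.

**Theorem 2.1** *For every MMDP, all the limits in (1) exist. So do the limits $\lim_{T_2}\cdots\lim_{T_M}V^*_\gamma$, taken through multiples of $N$.*

A real number is *left-computably enumerable* (left-c.e.) if it is the supremum of a computable sequence of rationals. Such a number need not be computable, as Chaitin's halting probability $\Omega$ shows [5]. A real number is $\Pi_2$ if it equals $\inf_j\sup_i r_{ij}$ for a computable array of rationals. Equivalently, it is the upper limit of a computable sequence of rationals [20].

**Theorem 2.2**

*(a) For every left-c.e. $\alpha\in[0,1]$ there is a rational three time-scale MDP such that $J(T_1,T_2,T_3)\le\alpha$ always, and $J(T_1,T_2,T_3)\to\alpha$ as $\min_mT_m\to\infty$. In particular, $J^*(T_2,T_3)\to\alpha=J^\infty$.*

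*(b) From a Turing machine and a rational $\epsilon\in(0,1/2)$ one can construct a rational three time-scale MDP with the following property. If the machine does not halt, then $J^*(T_2,T_3)\le\epsilon$ for all $T_2,T_3$. If it halts, then $J^*(T_2,T_3)\ge1-\epsilon$ for all sufficiently large $T_2,T_3$. The same bounds hold for $J^\infty$.*

Taking $\alpha=\Omega$ gives one fixed model for which no computable function of $\epsilon$ bounds the scale factors needed to come within $\epsilon$ of the limit. Such a bound would allow us to compute $\Omega$.

**Theorem 2.3** *As the model ranges over rational $M$ time-scale MDPs, each of the following quantities takes exactly the $\Pi_2$ values in $[0,1]$:*

*(a) for each $M\ge3$, the upper limit of $J^*(T_2,\dots,T_M)$ as $\min_{m\ge2}T_m\to\infty$;*

*(b) for each $M\ge4$, the separation limit $J^\infty$.*

## 3 The Limit Problem

### 3.1 Epoch operators

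Write $\Delta(S)$ for the probability distributions on $S$ and $\|\cdot\|$ for the sup-norm. An *epoch operator* is a map

$$F(v,c)(x)=\max_{(p,r)\in K(x)}\{p\cdot v+cr\},\qquad v\in\mathbb R^S,\ c\ge0,$$

where each $K(x)\subset\Delta(S)\times[0,1]$ is nonempty, compact and convex. Here $p$ is the law of the final configuration and $r$ is the mean reward. Such a map is monotone and nonexpansive in $v$. Define

$$F^{[T]}(v,c)=F(\cdot,c/T)^T(v).$$

This is again an epoch operator. So is any pointwise limit of epoch operators, because the sets $K(x)$ converge along a subsequence in the Hausdorff metric.

Let $A_m$ denote maximization over the action of level $m$. Let $E_m$ be the transition matrix at the end of an epoch of level $m$, including initialization. Backward induction gives

$$F_M(v,c)=A_M(cR+E_Mv),\qquad F_m(v,c)=A_mF_{m+1}^{[T_{m+1}]}(E_mv,c).\tag{2}$$

At the initial configuration, $J$ equals $F_1^{[T_1]}(0,1)$, and $V^*_\gamma$ equals the fixed point of $v\mapsto F_1(\gamma v,1-\gamma)$.

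We use the following result of Akian and Gaubert [1, Theorem 1.1].

**Lemma 3.1** *Suppose $f:\mathbb R^n\to\mathbb R^n$ is convex and monotone, commutes with the addition of constants, and has a fixed point. Then there is a divisor $p$ of $n!$ such that $f^{kp}(v)$ converges as $k\to\infty$ for every $v$.*

In particular, the iterates of $F^{[N]}(\cdot,0)$ converge for every epoch operator $F$.

### 3.2 Removing one level

Fix an epoch operator $F$ and put $f=F(\cdot,0)$. A *rule* selects a point of $K(x)$ for each $x$, giving a stochastic matrix $Q$ and a reward vector $r$. Let $\mathcal C$ be the family of sets that are recurrent classes of some rule. For $C\in\mathcal C$ define

$$\Gamma_C=\max\{\nu\cdot r:\ (Q,r)\text{ is a rule},\ \nu\in\Delta(C),\ \nu Q=\nu\}.$$

Let $\Gamma(x)=\max\{\Gamma_C:x\in C\in\mathcal C\}$, with $\Gamma(x)=0$ if there is no such $C$.

A vector $w$ is *excessive* if $fw\le w$. An excessive vector satisfies $Qw\le w$ for every rule, so it is constant on each $C\in\mathcal C$. Let $\operatorname{Maj}(b)$ be the least excessive vector above $b$, which is the value of optimal stopping with payoff $b$. It is the increasing limit of the iterates of $w\mapsto\max(w,fw)$ started at $b$. Hence $\operatorname{Maj}$ is monotone and nonexpansive.

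**Theorem 3.1** *Suppose that $f^\infty v:=\lim_kf^kv$ exists for every $v$. Then $F^{[T]}$ converges pointwise, as $T\to\infty$, to*

$$F^\infty(v,c)=\operatorname{Maj}(f^\infty v+c\Gamma).\tag{3}$$

*Moreover,*

$$\Gamma_C=\inf_{h\in\mathbb Q^S}\ \max_{x\in C}\{F(h,1)(x)-h(x)\},\tag{4}$$

*and $f^\infty v=\operatorname{Maj}(b_v)$, where*

$$b_v(x)=\max\Big(\{\min v\}\cup\Big\{\sup_k\min_{y\in C}f^kv(y):x\in C\in\mathcal C\Big\}\Big).\tag{5}$$

Formula (3) describes an epoch in three parts. The controller steers to a recurrent class, collects its gain for almost the whole epoch, and then prepares for the deadline.

**Proof:** Write $\Phi=F(\cdot,c/T)$ and $u_T=\Phi^Tv$. The vectors $u_T$ are bounded, and $f\le\Phi\le f+c/T$.

*Lower bound.* Let $u$ be a limit point of $u_T$. For $k\le T$, nonexpansiveness gives

$$\|fu_T-u_T\|\le \frac cT+\|\Phi^{k+1}v-\Phi^kv\|\le\|f^{k+1}v-f^kv\|+\frac{(2k+2)c}{T}.$$

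Letting $T\to\infty$ and then $k\to\infty$ shows that $fu=u$. Also $u\ge f^\infty v$.

For $C\in\mathcal C$, choose $\nu$ and a rule attaining $\Gamma_C$. Then $\nu\cdot\Phi y\ge\nu\cdot y+c\Gamma_C/T$ for every $y$. Consequently

$$\nu\cdot u_T\ge\nu\cdot f^kv+(1-k/T)c\Gamma_C,$$

and so $\nu\cdot u\ge\nu\cdot f^\infty v+c\Gamma_C$. Both $u$ and $f^\infty v$ are excessive, hence constant on $C$. It follows that $u\ge f^\infty v+c\Gamma$, and therefore $u\ge\operatorname{Maj}(f^\infty v+c\Gamma)$.

*Upper bound.* We prove that $\limsup_Tu_T\le w$ whenever $w$ is excessive and $w\ge f^\infty v+c\Gamma$ on $\bigcup\mathcal C$.

Fix $x$. Let $(Q_t,r_t)_{t<T}$ be optimal rules for $u_T$, and let $\mu_t$ be the resulting laws starting from $x$. Put $\nu_T=T^{-1}\sum_{t<T}\mu_t$. For each $t<T$,

$$\mu_T\cdot v\le\mu_t\cdot f^{T-t}v,\qquad \mu_t\cdot w\le w(x).$$

At each state $y$ with $\nu_T(y)>0$, average the choices made there with weights proportional to $\mu_t(y)$. Choose arbitrarily at the other states. By convexity this defines a rule $(\bar Q_T,\bar r_T)$. Averaging over $t$ gives

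$$u_T(x)\le\nu_T\cdot(f^\infty v+c\bar r_T)+o(1),\qquad \nu_T\cdot w\le w(x),\qquad \nu_T\bar Q_T=\nu_T+\frac{\mu_T-\mu_0}{T}.$$

Take a subsequence realizing $\limsup_Tu_T(x)$ along which $(\nu_T,\bar Q_T,\bar r_T)\to(\nu,Q,r)$. Then $\nu Q=\nu$, so $\nu$ is a mixture of stationary laws of recurrent classes of $Q$. Thus $\nu$ is supported on $\bigcup\mathcal C$ and $\nu\cdot r\le\nu\cdot\Gamma$. We obtain

$$\limsup_Tu_T(x)\le\nu\cdot(f^\infty v+c\Gamma)\le\nu\cdot w\le w(x).$$

Together with the lower bound, this proves (3).

*The remaining formulas.* Each $C\in\mathcal C$ is closed under some rule, so $\min_Cf^kv$ is nondecreasing in $k$. Its limit is the constant value of $f^\infty v$ on $C$. Hence $b_v\le f^\infty v$, with equality on $\bigcup\mathcal C$. This gives $\operatorname{Maj}(b_v)\le f^\infty v$, and the upper bound with $c=0$ gives the reverse inequality.

Finally, write $[x]$ for the point mass at $x$. Let $Z$ be the convex hull of $\{(p-[x],r):x\in C,\ (p,r)\in K(x)\}$, which is compact. Then

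$$\Gamma_C=\max\{r:(0,r)\in Z\}=\max_{(y,r)\in Z}\ \inf_{h\in\mathbb R^S}(y\cdot h+r).$$

The minimax theorem and continuity in $h$ give (4). ∎

**Proof of Theorem 2.1:** Put $\bar F_M=F_M$ and

$$\bar F_m(v,c)=A_m\big(\bar F_{m+1}^{[N]}\big)^\infty(E_mv,c).\tag{6}$$

By Lemma 3.1 and Theorem 3.1 these are well-defined epoch operators. Note that $(F^{[N]})^{[k]}=F^{[Nk]}$. With the slower scale factors fixed, (2) is a finite composition of nonexpansive maps, so it preserves pointwise convergence. The successive limits therefore replace $F_m$ by $\bar F_m$, and $J^\infty$ is the value of $(\bar F_1^{[N]})^\infty(0,1)$ at the initial configuration. The discounted statement follows because fixed points of pointwise convergent $\gamma$-contractions converge. ∎

The proof uses no special property of $E_m$. It also covers models in which the faster states influence the slower transitions.

### 3.3 Arithmetic complexity of the limit

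Call a map *lower semicomputable* if, at rational arguments, each coordinate is the supremum of a sequence of rationals computable from the arguments. Among continuous maps that are monotone in $v$, this property is preserved by composition in $v$. It is also preserved by finite maxima and minima, and by suprema of sequences that have it uniformly.

**Proposition 3.1** *For every rational MMDP, $J^\infty$ is a $\Pi_2$ real.*

**Proof:** Consider the following properties of an epoch operator $F$.

(i) $F(\cdot,0)$ is lower semicomputable.

(ii) $F$ is the pointwise limit of a nonincreasing sequence of maps $G_j$ that are monotone and nonexpansive in $v$, and lower semicomputable uniformly in $j$.

The operator $F_M$ has both properties. They are preserved by composition with $A_m$ and $E_m$, and by passing to $F^{[N]}$, for which we use $G_j^{[N]}$. By (6), it remains to show that they pass from $F$ to $F^\infty$ in Theorem 3.1.

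The family $\mathcal C$ is finite, so it can be written into a program. We do not need to compute it from the data. By (i), the maps $\operatorname{Maj}$ and $v\mapsto b_v$ are lower semicomputable. Hence so is $f^\infty=F^\infty(\cdot,0)$.

By (4) and (ii), $\Gamma_C$ is the infimum over pairs $(i,h)$ of the uniformly left-c.e. numbers $\max_{x\in C}\{G_i(h,1)(x)-h(x)\}$. Using only the first $j$ pairs gives uniformly left-c.e. vectors $\Gamma^{(j)}$ that decrease to $\Gamma$. The maps $\operatorname{Maj}(f^\infty v+c\Gamma^{(j)})$ establish (ii) for $F^\infty$.

Thus $J^\infty$ is the infimum of a uniformly left-c.e. sequence. ∎

We remark that for $M=2$, rational data and rational $\gamma$, the discounted limit can be computed to any accuracy. The sets $K(x)$ of $F_2^{[N]}$ are rational polytopes, so $\mathcal C$, $\Gamma$ and $\operatorname{Maj}$ are computable. Formula (5) approximates $f^\infty v$ from below, and $\operatorname{Maj}(f^kv)$ converges to it from above. Hence $\bar F_1$ and its discounted fixed point are computable.

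## 4 Realizing Limit Values

Backward induction at the fastest level will run a program that prints lotteries. The controller can obtain a printed lottery, but only with a very small probability. At the same time it survives with probability exactly $1/2$, and departing from the program reduces its chance of survival. The next level makes the lottery dominate the reward for survival. The level above that repeats the experiment until it has an outcome.

### 4.1 Counter programs

Fix the set of *labels* $\mathcal J=\{\mathsf{good},\mathsf{bad},\mathsf{lose}\}$. A *program* has finitely many counters, initially zero, and runs forever. It has finitely many instructions, of three kinds.

- $\mathrm{inc}(i)$ increments counter $i$.
- $\mathrm{dec}(i)$ branches on whether counter $i$ is zero, and decrements it if it is not.
- $\mathrm{emit}(\sigma)$ emits one of the symbols $\mathsf{keep}$, $\mathsf{commit}$, $\mathsf{set}_j$, $\mathsf{mix}_j$, where $j\in\mathcal J$.

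The symbols act on a distribution $u\in\Delta(\mathcal J)$, initially $[\mathsf{lose}]$. The symbol $\mathsf{set}_j$ replaces $u$ by $[j]$, and $\mathsf{mix}_j$ replaces it by $(u+[j])/2$. The other symbols leave it unchanged. The *outputs* $\pi_1,\pi_2,\dots$ are the values of $u$ at the successive commits. This list may be finite or empty.

Counter programs simulate Turing machines [14]. Hence any computable enumeration of pairs $(q_k,\ell_k)$ with $q_k\in2^{-\ell_k}\mathbb Z\cap[0,1)$ can be turned effectively into a program with outputs

$$\pi_k=q_k[\mathsf{good}]+(1-q_k-2^{-\ell_k})[\mathsf{bad}]+2^{-\ell_k}[\mathsf{lose}].\tag{7}$$

To print $\pi_k$, emit $\mathsf{set}_{\mathsf{lose}}$ and read the $\ell_k$ binary digits of $q_k$ from last to first. Emit $\mathsf{mix}_{\mathsf{good}}$ for a one and $\mathsf{mix}_{\mathsf{bad}}$ for a zero, and finally commit.

Write $\operatorname{sum}(z)$ for the sum of the coordinates of $z$. Part (c) of the next lemma is what will make the survival probability exactly $1/2$.

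**Lemma 4.1** *From a program one can compute integers $C_1\ge d\ge1$, a vector $z_0\in\mathbb Q^d$, and, for each rational $\kappa\in(0,1]$, a map $G:\mathbb R^d\to\mathbb R^d$, with the following properties. Put $z_m=G^m(z_0)$.*

*(a) Each coordinate of $G$ is a maximum of finitely many rational linear forms of $\ell_1$-norm at most $C_1$.*

*(b) Certain coordinates $e_\omega$ carry symbols $\sigma(\omega)$. In each $z_m$, one of them is 1 and the others are 0. The resulting symbols $\sigma_0,\sigma_1,\dots$ are those emitted by the program, with copies of $\mathsf{keep}$ inserted.*

*(c) $B_m:=\sum_{i=0}^m\kappa^i\operatorname{sum}(z_i)\le0$ for all $m$, with equality whenever $\sigma_m=\mathsf{commit}$.*

**Proof:** The control points $\omega$ are the instructions, together with two auxiliary points, *first* and *later*, for each decrement instruction. The coordinate $e_\omega$ indicates the current point. An emit instruction carries its own symbol, and every other point carries $\mathsf{keep}$.

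If counter $i$ has value $n$, we store it in two coordinates, $X_i=2^{-n}$ and $Y_i=\kappa^n$. We add a timer $D$, a flag $g$ and a balancing coordinate $h$. Initially $D=g=0$, and $h$ is chosen so that $\operatorname{sum}(z_0)=0$.

The table defines the update of all coordinates other than $h$. Right-hand sides use old values. Unless shown otherwise, $g$ becomes 0 and the coordinates $X_i,Y_i,D$ are unchanged.

| Point | Flag | Assignments | Next point |
|---|---|---|---|
| emit | any | none | successor |
| inc$(i)$ | any | $X_i\leftarrow X_i/2,\ Y_i\leftarrow\kappa Y_i$ | successor |
| dec$(i)$ | any | $D\leftarrow2X_i,\ g\leftarrow(2X_i-1)^+,\ X_i\leftarrow1,\ Y_i\leftarrow1$ | first |
| first | 0 | $D\leftarrow2D,\ g\leftarrow(2D-1)^+$ | later |
| later | 0 | $D\leftarrow2D,\ g\leftarrow(2D-1)^+,\ X_i\leftarrow X_i/2,\ Y_i\leftarrow\kappa Y_i$ | later |
| first | 1 | none | zero successor |
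| later | 1 | none | nonzero successor |

The new $h$ is minus the sum of all new coordinates other than $g$ and $h$. In the row $\mathrm{dec}(i)$ we also subtract the old $Y_i$. The new coordinate sum is therefore $g^{\rm new}-Y_i^{\rm old}$ in that row, and $g^{\rm new}$ in all the others.

Suppose a decrement begins at time $t$ with counter value $n$. At time $t+j$, for $1\le j\le n+1$, we have $D=2^{j-n}$. The flag is 0 for $j\le n$ and 1 for $j=n+1$. The row (later, 0) is used $(n-1)^+$ times, so the counter is restored to the correct value. The correct successor is reached at time $t+n+2$. This proves (b), and shows that every coordinate other than $h$ stays in $[0,2]$.

This decrement makes two contributions to the series defining $B_m$. They are $-\kappa^{t+1}\kappa^n$ at time $t+1$ and $+\kappa^{t+n+1}$ at time $t+n+1$. They cancel, and the negative one comes no later than the positive one. There are no other contributions, which proves (c).

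It remains to express the update in the form (a). On the orbit, the constant 1 equals the linear form $e=\sum_\omega e_\omega$. For a pair $\beta=(\omega,b)$ consisting of a point and a flag value, put

$$\psi_\beta=(e-e_\omega)+\begin{cases}g,&b=0,\\ e-g,&b=1.\end{cases}$$

On the orbit, $\psi_\beta$ is 0 for the current pair and at least 1 for every other pair.

Fix a coordinate, and let $\phi_\beta$ be the linear form giving its new value in case $\beta$. For the flag, use the expression inside the positive part, or 0 if there is none. These forms do not involve $h$, so on the orbit $|\phi_\beta|\le C_0$ for a computable integer $C_0$ independent of $\kappa$. Define this coordinate of $G$ as $\max_\beta(\phi_\beta-2C_0\psi_\beta)$. For the flag, also include the zero form in the maximum. This agrees with the update on the orbit, and its coefficients are bounded independently of $\kappa$. ∎

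### 4.2 The fastest level

We allow action sets to depend on the state, since they can be padded with repeated actions.

**Proposition 4.1** *From a program and a rational $\theta\in(0,1]$ one can construct a finite rational MDP without rewards, two start states $W,W'$, and a terminal lottery from its states to $\{\mathsf{live},\mathsf{dead}\}\cup\mathcal J$, with the following properties.*

*There are integers $1\le t_1<t_2<\cdots$ and weights $w_k>0$, one for each output $\pi_k$. At horizon $T\ge1$, call $k$ available from $W$ if $t_k\le T$, and available from $W'$ if $t_k=T$. For either start state:*

*(a) If $k$ is available, some policy produces $\mathsf{live}$ with probability exactly $1/2$ and each $j\in\mathcal J$ with probability exactly $w_k\pi_k(j)$.*

*(b) Give payoff $a$ to $\mathsf{live}$, payoff 0 to $\mathsf{dead}$, and payoff $v_j$ to $j\in\mathcal J$. If $a\ge\theta\|v\|$ and $\pi_k\cdot v\le0$ for every available $k$, then the optimal expected payoff is at most $a/2$.*

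**Proof:** Apply Lemma 4.1 with $\kappa$ so small that $\kappa C_1\le1/(2(d+1))$ and $\kappa\|z_0\|\le1/2$. Throughout the proof, use payoffs satisfying $a\ge\theta\|v\|$.

*Core states.* These are $0,1,\dots,d$. For a linear form $\phi$ of norm at most $C_1$, define

$$p_\phi(i)=\frac1{d+1}+\kappa\phi_i\quad(i\ge1),\qquad p_\phi(0)=\frac1{d+1}-\kappa\sum_{i\ge1}\phi_i.$$

This is a probability distribution, and all its entries are at least $\kappa$. State $i\ge1$ has one action $p_\phi$ for each form $\phi$ defining $G_i$. State 0 has only the uniform action $p_0$.

Put $o_0=1/2$, $o_{m+1}=1/2+\kappa B_m/(d+1)$, and

$$x_m=o_m\mathbf 1+\kappa^{m+1}(0,z_m).$$

The terminal lottery at core state $i$ gives $\mathsf{live}$ with probability $x_0(i)$, and $\mathsf{dead}$ otherwise. Direct calculation gives

$$p_\phi\cdot x_m=o_{m+1}+\kappa^{m+2}\phi(z_m).\tag{8}$$

By induction, the optimal value on the core with $m$ steps left is $ax_m$.

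*Output states.* Add a state $U$ and states $L_j$ for $j\in\mathcal J$. To *divert* $p_\phi$ to a distribution $\xi$ means to remove mass $\kappa$ from state 0 and distribute it according to $\xi$.

State $L_j$ has one action, namely $p_0$ diverted to $L_j$. State $U$ has one action for each symbol $\sigma$. It uses the form

$$\phi^\sigma=-\sum_{\omega:\,\sigma(\omega)\ne\sigma}e_\omega.$$

The distribution $p_{\phi^\sigma}$ is diverted to $L_j$ if $\sigma=\mathsf{set}_j$, to $([U]+[L_j])/2$ if $\sigma=\mathsf{mix}_j$, and to $U$ otherwise.

Let $\tau=\kappa\theta/2$. The terminal lottery at $L_j$ gives $\mathsf{live}$ with probability $1/2$, label $j$ with probability $\tau$, and $\mathsf{dead}$ otherwise. State $U$ has the same terminal lottery as $L_{\mathsf{lose}}$.

Let $u_m\in\Delta(\mathcal J)$ be the distribution after the symbols $\sigma_0,\dots,\sigma_{m-1}$. We claim that the optimal values with $m$ steps left are

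$$ao_m+\tau\kappa^mv_j\ \text{ at }L_j,\qquad ao_m+\tau\kappa^mu_m\cdot v\ \text{ at }U.\tag{9}$$

This holds for $m=0$. Since state 0 has value $ao_m$, the induction step at $L_j$ follows from (8). At $U$, with $m+1$ steps left, action $\sigma$ has value

$$ao_{m+1}-a\kappa^{m+2}\,1_{\{\sigma\ne\sigma_m\}}+\tau\kappa^{m+1}\,\sigma(u_m)\cdot v,\tag{10}$$

where $\sigma(u_m)$ is the result of applying $\sigma$ to $u_m$. Changing $\sigma$ changes the last term by at most $2\tau\kappa^{m+1}\|v\|\le a\kappa^{m+2}$. Hence $\sigma_m$ is optimal, which proves (9).

*Start states.* State $W'$ has one action, *enter*, with the same law as the action $\mathsf{commit}$ at $U$. State $W$ may enter or stay at $W$. The terminal lottery at both states gives $\mathsf{live}$ and $\mathsf{dead}$ with equal probability.

Suppose we enter with $m+1$ steps left. If $\sigma_m$ is the $k$th commit, put $t_k=m+1$ and $w_k=\tau\kappa^{t_k}$. By (10) and Lemma 4.1(c), entering is worth

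$$a/2+w_k\pi_k\cdot v.\tag{11}$$

If $\sigma_m$ is not a commit, the penalty in (10) is at least as large as the last term. Entering is then worth at most $ao_{m+1}\le a/2$. Never entering is worth $a/2$. This proves (b).

The policy attaining (11) does not depend on $(a,v)$. Its expected payoff is linear in $(a,v)$ and equals (11) on a cone with nonempty interior. Comparing coefficients proves (a). ∎

### 4.3 Trials

We place this MDP at the bottom of a hierarchy. An epoch of the next level is a *toss* and consists of $T$ steps. An epoch of the level above that is a *trial* and consists of $T'$ tosses. Both levels have a single state. The toss level has two actions, *pass* and *launch*, and the trial level has one action.

Fix a rational $\eta\in(0,1)$ and choose one of $W,W'$ as the *start*. Add the fast states $\mathsf{ready}$, $\mathsf{armed}$, $\mathsf{dead}$ and $\mathsf{out}_j$ for $j\in\mathcal J$. Also add four *outcome states* $\mathsf{win}$, $\mathsf{good}$, $\mathsf{bad}$ and $\mathsf{lose}$. A step moves $\mathsf{ready}$ to $\mathsf{armed}$ if the toss action is launch. Otherwise steps leave the new states unchanged.

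At the end of a toss, the following initialization is applied.

- The state $\mathsf{armed}$ goes to the start with probability $\eta$, and to $\mathsf{out}_{\mathsf{lose}}$ otherwise.
- A state from Proposition 4.1 draws its terminal lottery. The result $\mathsf{live}$ leads to the start, $j$ leads to $\mathsf{out}_j$, and $\mathsf{dead}$ leads to $\mathsf{dead}$.
- The state $\mathsf{out}_j$ stays with probability $1/2$, and goes to $\mathsf{dead}$ otherwise.

At the end of a trial, the start goes to $\mathsf{win}$, $\mathsf{out}_j$ goes to the outcome $j$, and $\mathsf{dead}$ goes to $\mathsf{ready}$. In both initializations, states not mentioned are unchanged.

The initial state is $\mathsf{ready}$. The reward is 1 in $\mathsf{win}$ and $\mathsf{good}$, and 0 elsewhere.

**Lemma 4.2** *Consider one trial beginning in $\mathsf{ready}$.*

*(a) If $k$ is available and $0\le n<T'$, some policy ends the trial in the outcome states with the subprobability law*

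$$2^{-n}\big(\eta[\mathsf{win}]+(1-\eta)[\mathsf{lose}]+2\eta nw_k\pi_k\big),\tag{12}$$

*and in $\mathsf{ready}$ otherwise.*

*(b) Let $y$ be a payoff at the end of the trial, and put $y_0=y(\mathsf{ready})$. Suppose that*

$$y(\mathsf{win})-y_0\ge\theta\max_{j\in\mathcal J}|y(j)-y_0|,\qquad \eta\,y(\mathsf{win})+(1-\eta)\,y(\mathsf{lose})\le y_0,$$

*and that $\pi_k\cdot y\le y_0$ for every available $k$. Then no policy has expected payoff greater than $y_0$.*

**Proof:** For (a), launch in the toss that is followed by exactly $n$ others. In each of those, use the policy of Proposition 4.1(a). The first two terms of (12) are immediate. Label $j$ is produced in the $i$th of these tosses and survives to the end with probability

$$\eta\,2^{-(i-1)}\,w_k\pi_k(j)\,2^{-(n-i)}.$$

Summing over $i=1,\dots,n$ gives the third term.

For (b), subtract $y_0$ from all payoffs, so that $y_0=0$. With $n$ tosses left, $\mathsf{dead}$ is worth 0 and $\mathsf{out}_j$ is worth $2^{-n}y(j)$. The start is worth at most $2^{-n}y(\mathsf{win})$. This follows by induction from monotonicity and Proposition 4.1(b), applied with $a=2^{-n}y(\mathsf{win})$ and $v_j=2^{-n}y(j)$. A launch followed by $n$ tosses is therefore worth at most

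$$2^{-n}\big(\eta\,y(\mathsf{win})+(1-\eta)\,y(\mathsf{lose})\big)\le0.$$

Never launching is worth 0. ∎

Let $\chi_{k,n}$ be the law (12) normalized to have mass one. The factor $n$ in (12) gives

$$\chi_{k,n}\to\pi_k\quad\text{as }n\to\infty,\tag{13}$$

however small $w_k$ is.

### 4.4 Three time scales

Take the trials as the epochs of level 1, so that $T'=T_2$ and $T=T_3$. The four outcome states are then absorbing.

**Proposition 4.2** *Suppose the outputs have the form (7), and $\eta$ and all $q_k$ are at most $1-\theta$. Then*

$$J(T_1,T_2,T_3)\le\max\big(\{\eta\}\cup\{q_k:k\text{ is available at }T_3\}\big).\tag{14}$$

*For every $k$ and $\epsilon>0$ there is an $n_0$ such that $J(T_1,T_2,T_3)\ge q_k-\epsilon$ whenever $T_1,T_2\ge n_0$ and $k$ is available at $T_3$.*

**Proof:** Let $y$ equal 1 on $\mathsf{win}$ and $\mathsf{good}$, 0 on $\mathsf{bad}$ and $\mathsf{lose}$, and the right side of (14) on $\mathsf{ready}$. Lemma 4.2(b) applies. Under every policy, the values of $y$ at the ends of successive trials form a supermartingale. The probability of earning a reward at any given step is therefore at most $y(\mathsf{ready})$, which proves (14).

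For the lower bound, use (13) to choose $n$ with $\chi_{k,n}(\mathsf{good})\ge q_k-\epsilon/2$. Repeat the policy of Lemma 4.2(a) until an outcome occurs. The number of trials needed is geometric, with a parameter that depends only on $\eta$, $n$ and $w_k$. The claim follows for $T_2>n$ and sufficiently large $T_1$. ∎

**Proof of Theorem 2.2:** Use the start $W$, from which every $k$ is available for all large $T_3$.

For (a), constant rewards handle $\alpha=0$ and $\alpha=1$. Otherwise choose positive rationals $\eta\le\alpha$ and $\theta\le1-\alpha$. Let $q_k$ enumerate the dyadic rationals in $[0,\alpha)$, which is possible because $\alpha$ is left-c.e. Proposition 4.2 gives the result.

For (b), choose $\ell$ with $2^{-\ell}<\epsilon$, and put $\eta=\epsilon$ and $\theta=2^{-\ell}$. The program simulates the machine. If the machine halts, the program produces one output, with $q_1=1-2^{-\ell}$. Otherwise it produces none. Apply Proposition 4.2 again. ∎

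We may always add an idle slowest level, with one state, one action and no initialization. This changes neither $J^*$ nor $J^\infty$, so the constructions extend to larger $M$. With one idle level, the two bounds in the proof of Proposition 4.2 also apply to $V^*_\gamma$. The discounted limit is thus uncomputable for $M\ge4$ and every fixed $\gamma$.

**Proof of Theorem 2.3(a):** The upper limit equals $\inf_j\sup_{T_2,\dots,T_M\ge j}J^*$, so it is $\Pi_2$.

Conversely, let $\alpha$ be $\Pi_2$. As before, we may assume $0<\alpha<1$. Choose positive rationals $\eta\le\alpha$ and $\theta<1-\alpha$. Write $\alpha=\inf_\ell\alpha_\ell$ with the $\alpha_\ell$ uniformly left-c.e. By taking finite minima, we may assume that they are nonincreasing and at most $1-\theta$.

Enumerate without repetition all pairs $(q,\ell)$ with $\ell\ge1$, $q\in2^{-\ell}\mathbb Z$ and $0\le q<\alpha_\ell$. Each $\ell$ occurs finitely often, and its largest $q$ is at least $\alpha_\ell-2^{-\ell}$. Hence

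$$\ell_k\to\infty,\qquad\limsup_kq_k=\alpha.\tag{15}$$

Use this program with the start $W'$. By Proposition 4.2, $J^*(T_2,t_k)\le\max(\eta,q_k)$, and $J^*(T_2,T_3)\le\eta$ for all other $T_3$. Also $\liminf_{T_2}J^*(T_2,t_k)\ge q_k$. The upper limit is therefore $\alpha$. ∎

### 4.5 Four time scales

**Proof of Theorem 2.3(b):** Proposition 3.1 gives one inclusion. For the other, take a $\Pi_2$ real $\alpha\in(0,1)$. Use the parameters and the program leading to (15), now with the start $W$.

Add a slowest level with one state and one action, whose epochs we call *rounds*. A round consists of $T_2$ trials, and now $T'=T_3$ and $T=T_4$. At the end of a round, $\mathsf{good}$ and $\mathsf{bad}$ return to $\mathsf{ready}$. The states $\mathsf{win}$ and $\mathsf{lose}$ remain absorbing. Any single lottery $\pi_k$ now risks permanent loss in each round, so only the tail of the sequence $q_k$ should matter.

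*Lower bound.* Fix $T_1$, $k$ and $n$, and let $T_4\ge t_k$ and $T_3>n$. Use the policy of Lemma 4.2(a) in every trial that begins in $\mathsf{ready}$. The expected number of trials before an outcome does not depend on the scale factors. Thus the three inner limits in (1) give at least

$$\chi_{k,n}(\mathsf{good})\,\big(\chi_{k,n}(\mathsf{good})+\chi_{k,n}(\mathsf{bad})\big)^{T_1}.$$

As $n\to\infty$ this tends to $q_k(1-2^{-\ell_k})^{T_1}$, whose upper limit in $k$ is $\alpha$. Hence $J^\infty\ge\alpha$.

*Upper bound.* Fix $\beta\in(\alpha,1-\theta]$. Only finitely many $k$ have $q_k>\beta$. Choose an integer $H\ge1$ such that $2^{-\ell_k}\beta H\ge1$ for each of them.

At a boundary between trials, let $s\in[0,1]$ be the fraction of the current round that remains. Let $t-H$ be the number of later rounds. Define $y_{t,s}$ by

| State | $\mathsf{win}$ | $\mathsf{good}$ | $\mathsf{ready}$ | $\mathsf{bad}$ | $\mathsf{lose}$ |
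|---|---|---|---|---|---|
| $y_{t,s}$ | $t+s$ | $\beta t+s$ | $\beta(t+s)$ | $\beta t$ | $0$ |

We show by backward induction that $y_{t,s}$ bounds the remaining reward, with a full round of reward 1 counted as one unit. This holds at the end of play, since $y_{H,0}\ge0$. It is preserved across the end of a round, because $y_{t,0}$ before the initialization equals $y_{t-1,1}$ after it. Across a trial, it is immediate for the four outcome states.

A trial beginning in $\mathsf{ready}$ earns no reward. We check that its terminal payoff $y_{t,s}$ satisfies Lemma 4.2(b). The first condition holds because all entries lie in $[0,t+s]$ and $1-\beta\ge\theta$. The second holds because $\eta\le\beta$. For the third, the choice of $H$ gives

$$\pi_k\cdot y_{t,s}-\beta(t+s)=(q_k-\beta)s-2^{-\ell_k}\beta t\le0.$$

The value before the trial is thus at most $\beta(t+s)\le y_{t,s+1/T_2}(\mathsf{ready})$, completing the induction.

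It follows that $J(T_1,\dots,T_4)\le\beta(1+H/T_1)$ for all scale factors. Taking the limits in (1) and then letting $\beta\downarrow\alpha$ gives $J^\infty\le\alpha$. ∎

We remark that the initialization functions are only a convenience. Give each upper level a bit that flips after each of its epochs, and let the fast state keep a copy of these bits. When the copy is out of date, spend one step updating it and applying the relevant initializations. This shortens a toss by one step and changes the mean reward by $O(1/T_M)$, while the supermartingale bound is unaffected. Theorems 2.2 and 2.3 therefore also hold for models with no initialization functions.

## 5 Related Works

The closest earlier work on the existence of the limit is that of Jacobson, Shimkin and Shwartz [11]. They treat two time scales with discounting at the slow scale, including state-dependent gain, and analyze policies that are stationary until shortly before the deadline. The discounted case $M=2$ of Theorem 2.1 overlaps with their analysis. To remove further levels we need Theorem 3.1 for arbitrary compact convex action sets, since that class is closed under limits. Its main external ingredient is the convergence theorem of Akian and Gaubert [1]. The decomposition of a multichain problem into gains on classes and a choice among classes is classical; see Bather [3]. For limit values at a single time scale with general action sets, see Renault [18].

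The singular perturbation theory of Delebecque and Quadrat [8], Phillips and Kokotovic [15], and Bielecki and Filar [4] provides a useful contrast. Suppose all scale factors equal $T$, and replace each deadline by a geometric clock with mean $T$. The gain of each of the finitely many deterministic stationary policies is then a rational function of $T$ for $T>1$. For rational data, the limit of the optimal gain is rational and exactly computable. Theorem 2.2 shows that deterministic clocks with the same means behave very differently.

Balaji *et al.* [2] simulate counter programs by value iteration to prove that exact finite-horizon optimization is EXPTIME-complete. Representing signed registers as differences from a common offset comes from that line of work, and encoding machines in piecewise affine maps is older [12]. In [2], the answer is a comparison between two values that may be extremely close. Our amplification requires a known offset. Lemma 4.1 obtains one by cancelling the effect of each zero test in advance, and Proposition 4.1 then converts the computation into exact probability laws. Exact reachability for Bellman operators is studied by Varonka and Watanabe [19], and Positivity-hardness of several MDP threshold problems by Piribauer and Baier [16].

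Uncomputability of approximate long-run values is well known under partial observation [13]. Amplifying a small bias by comparing the probabilities of long runs goes back to Cover [7], and was used by Gimbert and Oualhadj [9] for probabilistic automata. Our trials adapt that idea to full observation: a common deadline forces the competing runs to have equal length. The form of Theorem 2.3 is inspired by the characterization, due to Hochman and Meyerovitch [10], of the entropies of multidimensional shifts of finite type by a computability condition.

## 6 An Example Problem

The order of the limits in (1) matters even for two time scales.

Let the slow level have one state and one action, and write $T=T_2$. The fast level has states $\mathsf{wait}$, $\mathsf{dead}$, $\mathsf{win}$, $\mathsf{lose}$ and $A,B,C,D$. In each step the last four stay in place with probabilities $1/3$, $1/9$, $1/2$ and $1/4$, respectively, and otherwise go to $\mathsf{dead}$. In $\mathsf{wait}$ the controller may stay, or jump to $A$ or $B$ with equal probability. The other states do not move.

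At the end of an epoch, $A$ goes to $C$, $C$ goes to $\mathsf{win}$, and $B,D$ go to $\mathsf{lose}$. The states $\mathsf{wait}$ and $\mathsf{dead}$ begin a new attempt, going to $\mathsf{wait}$ or $D$ with equal probability. Play starts in $\mathsf{dead}$. The reward is 1 in $\mathsf{win}$ and 0 elsewhere.

Consider an attempt in which $n$ steps are to remain after the jump. It wins with probability $\frac14 3^{-n}2^{-T}$ and loses with probability $\frac14 9^{-n}+\frac12 4^{-T}$. Since attempts are repeated until absorption,

$$J^*(T)=\max_{0\le n<T}\ \frac1{1+y_n+2/y_n},\qquad y_n=2^T/3^n.$$

For large $T$, the maximizing $y_n$ lies in $[\sqrt6/3,\sqrt6]$. The numbers $T\log_32$ are dense modulo 1 along every arithmetic progression. Along each such progression, the limit points of $J^*(T)$ therefore fill the interval

$$\left[\frac1{1+8/\sqrt6},\ \frac1{1+2\sqrt2}\right].$$

In contrast, $J(T_1,T)\le T_12^{-T}$, so $J^\infty=0$.

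## 7 Concluding Remarks

Every finite MMDP has a limit problem in the sense of (1), and (3) and (6) describe it level by level. For three or more time scales, this description cannot be turned into a general approximation algorithm for the average reward. Any effective averaging theory for such hierarchies must therefore restrict the model, for example by ergodicity conditions like those in [6]. Our constructions are multichain and use exact identities between probabilities. They make no claim about generic data.

Two questions remain open. The first is whether the limit can be approximated algorithmically for $M=2$ with average reward, or for $M=3$ with discounted reward. The second is the exact range of $J^\infty$ for $M=3$. We have shown that it contains the left-c.e. reals in $[0,1]$ and is contained in the $\Pi_2$ reals.

## References

[1] M. Akian and S. Gaubert, "Spectral theorem for convex monotone homogeneous maps, and ergodic control," *Nonlinear Analysis*, vol. 52, pp. 637–679, 2003.

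[2] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *Proc. ICALP*, 2019. arXiv:1807.04920.

[3] J. Bather, "Optimal decision procedures for finite Markov chains, Part III," *Adv. Appl. Probab.*, vol. 5, pp. 541–553, 1973.

[4] T. R. Bielecki and J. A. Filar, "Singularly perturbed Markov control problem: limiting average cost," *Annals of Operations Research*, vol. 28, pp. 153–168, 1991.

[5] G. J. Chaitin, "A theory of program size formally identical to information theory," *J. ACM*, vol. 22, pp. 329–340, 1975.

[6] H. S. Chang, P. Fard, S. I. Marcus, and M. Shayman, "Multi-time scale Markov decision processes," TR 2002-6, Institute for Systems Research, Univ. of Maryland, 2002.

[7] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, vol. 40, pp. 828–835, 1969.

[8] F. Delebecque and J. P. Quadrat, "Optimal control of Markov chains admitting strong and weak interactions," *Automatica*, vol. 17, pp. 281–296, 1981.

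[9] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: decidable and undecidable problems," in *Proc. ICALP*, 2010, pp. 527–538.

[10] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Annals of Mathematics*, vol. 171, pp. 2011–2038, 2010.

[11] M. Jacobson, N. Shimkin, and A. Shwartz, "Markov decision processes with slow scale periodic decisions," *Math. of Operations Research*, vol. 28, no. 4, pp. 777–800, 2003.

[12] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoretical Computer Science*, vol. 132, pp. 113–128, 1994.

[13] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, vol. 147, pp. 5–34, 2003.

[14] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

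[15] R. G. Phillips and P. Kokotovic, "A singular perturbation approach to modeling and control of Markov chains," *IEEE Trans. on Automatic Control*, vol. AC-26, pp. 1087–1094, 1981.

[16] J. Piribauer and C. Baier, "Positivity-hardness results on Markov decision processes," arXiv:2302.13675, 2023.

[17] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[18] J. Renault, "Uniform value in dynamic programming," *J. Eur. Math. Soc.*, vol. 13, pp. 309–330, 2011.

[19] A. Varonka and K. Watanabe, "On piecewise affine reachability with Bellman operators," arXiv:2502.19923, 2025.

[20] X. Zheng and K. Weihrauch, "The arithmetical hierarchy of real numbers," *Mathematical Logic Quarterly*, vol. 47, pp. 51–65, 2001.
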